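\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[width=15.5cm,height=22cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\eqdef}{\coloneqq}
\newcommand{\al}{\alpha}
\newcommand{\de}{\delta}
\newcommand{\eps}{\varepsilon}
\newcommand{\si}{\sigma}
\newcommand{\ka}{\varkappa}
\newcommand{\la}{\lambda}
\newcommand{\tht}{\vartheta}
\renewcommand{\phi}{\varphi}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\clos}{\operatorname{cl}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Eigenvalues of the cycles with one weighted edge:\\
a short proof by shifted cosines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the laplacian matrix of the cycle on $n\ge3$ vertices in which
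one edge has weight $\al\in(0,1)$ and the remaining edges have weight $1$.
Grudsky, Maximenko, and Soto-Gonz\'alez localized its eigenvalues, reduced
them to a scalar equation, proved that Newton's method solves this equation,
and obtained an asymptotic expansion with a uniform error $O_\al(n^{-3})$.
They also found the eigenvectors and their norms for complex $\al$ with
$0<\Re(\al)<1$.
We give a short self-contained proof of all five of their main theorems.
We start from the scalar equation and attach to each of its solutions a
cosine vector with a shifted phase. A single boundary identity shows that
this is an eigenvector, and counting shows that no eigenvalue is missing.
No determinants or Chebyshev polynomials are needed, and the parity of $n$
plays no role. The error bounds come with explicit constants.

\medskip\noindent
\textbf{Keywords}: eigenvalue, laplacian matrix, weighted cycle,
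phase shift, Newton's method, asymptotic expansion.

\medskip\noindent
\textbf{Mathematics Subject Classification (2020)}:
05C50, 15A18, 15B05, 41A60, 65F15.
\end{abstract}

\section{Introduction}

Given $n\ge3$ and a complex number $\al$, let $L_{\al,n}$ be the $n\times n$
matrix of the following shape, shown here for $n=5$:
\[
L_{\al,5}=
\begin{bmatrix}
1+\overline{\al} & -1 & 0 & 0 & -\overline{\al}\\
-1 & 2 & -1 & 0 & 0\\
0 & -1 & 2 & -1 & 0\\
0 & 0 & -1 & 2 & -1\\
-\al & 0 & 0 & -1 & 1+\al
\end{bmatrix}.
\]
For real $\al$, this is the laplacian matrix of the cycle with weight $\al$
on the edge $\{1,n\}$ and weight $1$ elsewhere.
The values $\al=0$ and $\al=1$ give the path and the ordinary cycle.
In these two cases the eigenvalues are explicit values of the function
\[
g(x)\eqdef 2-2\cos x=4\sin^2\frac{x}{2}\qquad(x\in\mathbb{R}).
\]

Grudsky, Maximenko, and Soto-Gonz\'alez~\cite{GMS2022} described the
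individual eigenvalues for $0<\al<1$.
They express the characteristic polynomial through Chebyshev polynomials
and factorize it, treating even and odd $n$ separately.
Then they determine the signs of one factor on a mesh and at the endpoints,
and convert the characteristic equation into a ``main equation''
of the kind used for simple-loop Toeplitz matrices~\cite{BBGM2015}.
Their eigenvectors come from a general formula for matrices with four
perturbed corners, which goes back to Yueh and Cheng~\cite{YC2008}.
The sequel~\cite{GMS2023} on negative weights rests on the same
factorization, and the recent paper~\cite{BGMS2026} follows a similar route
for another family of matrices.

In the present paper we go in the opposite direction.
The main equation is monotone, so its solutions are easy to localize
before anything is known about the spectrum.
Each solution gives an eigenvector of the form
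$[\cos((k-\frac12)x-\frac{\phi}{2})]_{k=1}^n$, with a suitable phase $\phi$.
This proves the localization and the main equation together.
The same vectors, with the corresponding sines, settle the case of
complex weights, and their norms follow from one telescoping sum.
For Newton's method, we notice that each step is a convex combination of two
points of the localization interval.
This removes the case analysis made in~\cite[Sections 7 and 8]{GMS2022}.

The ingredients are classical.
Strang~\cite{Strang1999} obtains the discrete cosine bases by testing
cosines in the boundary rows of second difference matrices, and our vectors
are phase-shifted columns of the DCT-II matrix.
The splitting of eigenvectors into symmetric and skew-symmetric ones is
studied by Cantoni and Butler~\cite{CB1976};
see~\cite[Lemma 1]{OMP2026} for graphs with an involution.
In physics it is customary to describe a ring with a defect by scattering
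data and a quantization condition, see, e.g.,~\cite[Section IV]{TOW2022}.
The monotonicity and the error formula for Newton's iterations are textbook
arguments~\cite[Section 2.2]{A1989}.
The passage from the main equation to the asymptotic expansion is the Taylor
argument of~\cite{GMS2022}, in which we keep track of the constants.
Our contribution is the shorter proof, and it uses no result of these works.

Section~\ref{sec:main} states the five theorems.
They are proved in Section~\ref{sec:loc} (localization and main equation),
Section~\ref{sec:newton} (Newton's method),
Section~\ref{sec:asympt} (asymptotic expansion),
and Section~\ref{sec:norms} (eigenvectors and norms).

\section{Main results}\label{sec:main}

The theorems below are Theorems 1--5 of~\cite{GMS2022}, with the same
numbering. In Theorems~\ref{thm:asympt} and~\ref{thm:vec}, the unspecified
constants are replaced by explicit ones, valid for all $n\ge3$.

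In Theorems~\ref{thm:loc}--\ref{thm:asympt} we assume that $0<\al<1$.
Let $\la_{\al,n,1}\le\dots\le\la_{\al,n,n}$ be the eigenvalues of the real
symmetric matrix $L_{\al,n}$, and put
\[
d_{n,j}\eqdef\frac{(j-1)\pi}{n},\qquad I_{n,j}\eqdef(d_{n,j},d_{n,j+1}).
\]

\begin{thm}[localization]\label{thm:loc}
Let $n\ge3$ and $1\le j\le n$.
If $j$ is odd, then $\la_{\al,n,j}=g(d_{n,j})$.
If $j$ is even, then $g(d_{n,j})<\la_{\al,n,j}<g(d_{n,j+1})$.
\end{thm}

Denote by $\tht_{\al,n,j}$ the point of $[0,\pi]$ at which $g$ takes the value
$\la_{\al,n,j}$. Set
\begin{equation}\label{eq:eta}
\ka_\al\eqdef\frac{\al}{1-\al},\qquad
\eta_\al(x)\eqdef2\arctan\Bigl(\ka_\al\cot\frac{x}{2}\Bigr)
\quad(0<x\le\pi),\qquad \eta_\al(0)\eqdef\pi.
\end{equation}
The function $\eta_\al$ is a decreasing homeomorphism of $[0,\pi]$ onto itself.

\begin{thm}[main equation]\label{thm:eq}
Let $n\ge3$ and let $j$ be even, $2\le j\le n$. The equation
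\begin{equation}\label{eq:main}
x=d_{n,j}+\frac{\eta_\al(x)}{n}
\end{equation}
has exactly one solution in $[0,\pi]$, namely $\tht_{\al,n,j}$.
\end{thm}

Equation~\eqref{eq:main} means that $h_{\al,n,j}(x)=0$, where
\[
h_{\al,n,j}(x)\eqdef nx-(j-1)\pi-\eta_\al(x).
\]
The error bounds involve the constants
\[
\cK_1(\al)\eqdef\max\Bigl\{\ka_\al,\frac{1}{\ka_\al}\Bigr\},\qquad
\cK_2(\al)\eqdef\frac{\cK_1(\al)^2-1}{2}
=\frac{|1-\ka_\al^2|}{2\ka_\al}\,\cK_1(\al).
\]

\begin{thm}[Newton's method]\label{thm:newton}
Let $n\ge3$ and let $j$ be even, $2\le j\le n$.
For every $y^{(0)}$ in $\clos(I_{n,j})$, the iterations
\[
y^{(m+1)}\eqdef y^{(m)}-\frac{h_{\al,n,j}(y^{(m)})}{h_{\al,n,j}'(y^{(m)})}
\qquad(m\ge0)
\]
stay in $\clos(I_{n,j})$ and converge to $\tht_{\al,n,j}$.
Moreover, with the convention $0^0=1$,
\begin{equation}\label{eq:rate}
\bigl|y^{(m)}-\tht_{\al,n,j}\bigr|
\le\frac{\pi}{n}\left(\frac{\pi\cK_2(\al)}{2n^2}\right)^{2^m-1}
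\qquad(m\ge0).
\end{equation}
\end{thm}

The right-hand side of~\eqref{eq:rate} tends to zero as $m\to\infty$
when $n>\sqrt{\pi\cK_2(\al)/2}$. Next, put
\[
\Lambda_{\al,n}(x)\eqdef g(x)+\frac{g'(x)\eta_\al(x)}{n}
+\frac{g'(x)\eta_\al(x)\eta_\al'(x)+\frac12g''(x)\eta_\al(x)^2}{n^2}.
\]

\begin{thm}[asymptotic expansion]\label{thm:asympt}
For every $n\ge3$ and every even $j$, $2\le j\le n$,
\[
\bigl|\la_{\al,n,j}-\Lambda_{\al,n}(d_{n,j})\bigr|
\le\frac{42\,\cK_1(\al)^2}{n^3}.
\]
\end{thm}

In the last theorem $\al=a+ib$, where $0<a<1$ and $b\in\mathbb{R}$.
The symbols $\la_{\al,n,j}$, $\tht_{\al,n,j}$, $\eta_\al$, $\cK_1(\al)$ then
stand for the objects associated with the real weight $a$, and
\begin{equation}\label{eq:nu}
\nu_\al(x)\eqdef\frac{1-a}{2}\,g(x)-\frac{a}{2}\,g(\eta_\al(x))
+\frac{a-|\al|^2}{2}\,g(x-\eta_\al(x))+2|\al|^2.
\end{equation}

\begin{thm}[eigenvectors and norms]\label{thm:vec}
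Let $n\ge3$ and $\al=a+ib$ with $0<a<1$.
Then $L_{\al,n}$ has the same eigenvalues as $L_{a,n}$.
An eigenvector for $\la_{\al,n,1}=0$ is $[1,\dots,1]^\top$.
For $2\le j\le n$, an eigenvector for $\la_{\al,n,j}$ is the vector
$v_{\al,n,j}$ with components
\begin{equation}\label{eq:v}
\sin(k\tht_{\al,n,j})-(1-\overline{\al})\sin((k-1)\tht_{\al,n,j})
+\overline{\al}\sin((n-k)\tht_{\al,n,j})\qquad(1\le k\le n).
\end{equation}
Its norm satisfies
\begin{align}
\|v_{\al,n,j}\|_2&=|1-\al|\sqrt{\frac{n}{2}\la_{\al,n,j}}
&&(j\text{ odd}),\label{eq:norm_odd}\\
\Bigl|\,\|v_{\al,n,j}\|_2-\sqrt{n\nu_\al(\tht_{\al,n,j})}\,\Bigr|
&\le\cK_1(\al)\sqrt{\frac{2(1+b^2)}{n}}
&&(j\text{ even}).\label{eq:norm_even}
\end{align}
\end{thm}

In the proofs we often omit $\al$, $n$, $j$ from the notation
and write $\eta$, $h$, $\tht$, $\cK_1$, and so on.

\section{Eigenvalues' localization and main equation}\label{sec:loc}

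Let $0<\al<1$. Every sequence $y_k=\cos(kx+c)$ satisfies
$2y_k-y_{k-1}-y_{k+1}=g(x)y_k$.
We identify it with the vector $y=[y_k]_{k=1}^n$, but keep the values $y_0$
and $y_{n+1}$. Comparing the recurrence with the rows of $L_{\al,n}$, we get
\begin{equation}\label{eq:boundary}
L_{\al,n}y-g(x)y
=\bigl(y_0-y_1+\al(y_1-y_n)\bigr)e_1
+\bigl(y_{n+1}-y_n+\al(y_n-y_1)\bigr)e_n,
\end{equation}
where $e_1,\dots,e_n$ is the standard basis.

\begin{proof}[Proof of Theorems~\ref{thm:loc} and~\ref{thm:eq}]
For odd $j$, put $x_j\eqdef d_{n,j}$.
For even $j$, the function $h_{\al,n,j}$ is continuous and strictly increasing
on $[0,\pi]$, and its values at the ends of $I_{n,j}$ are
$-\eta(d_{n,j})<0$ and $\pi-\eta(d_{n,j+1})>0$.
So it has a unique zero $x_j$ in $[0,\pi]$, and $x_j\in I_{n,j}$.
Thus $0=x_1<x_2<\dots<x_n<\pi$, and $g(x_1)<\dots<g(x_n)$.
It suffices to show that each $g(x_j)$ is an eigenvalue:
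these $n$ numbers then exhaust the spectrum, and $\tht_{\al,n,j}=x_j$.

Fix $j$, write $x=x_j$, and define
\begin{equation}\label{eq:u}
\phi\eqdef nx-(j-1)\pi,\qquad
t_k\eqdef\Bigl(k-\frac12\Bigr)x-\frac{\phi}{2},\qquad
u_k\eqdef\cos t_k.
\end{equation}
Here $\phi=0$ for odd $j$ and $\phi=\eta(x)$ for even $j$.
Since $x,\phi\in[0,\pi)$, we have $u_1=\cos\frac{x-\phi}{2}>0$, so $u\ne0$.
Furthermore,
\begin{equation}\label{eq:reflection}
t_{n+1-k}=(j-1)\pi-t_k,\qquad\text{hence}\qquad u_{n+1-k}=(-1)^{j-1}u_k.
\end{equation}
For $y=u$, the two coefficients in~\eqref{eq:boundary} therefore agree up to
sign, and we only have to check that $u_1-u_0=\al(u_1-u_n)$.
The left-hand side equals $2\sin\frac{x}{2}\sin\frac{\phi}{2}$.
For odd $j$, both sides vanish.
For even $j$, we have $u_n=-u_1$, and the required equality is
\begin{equation}\label{eq:key}
\sin\frac{x}{2}\sin\frac{\phi}{2}=\al\cos\frac{x-\phi}{2}.
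\end{equation}
After expanding the cosine, this reads
$\tan\frac{\phi}{2}=\ka_\al\cot\frac{x}{2}$, which holds because $\phi=\eta(x)$.
\end{proof}

\section{Solving the main equation by Newton's method}\label{sec:newton}

\begin{lem}\label{lem:eta}
The function $\eta$ belongs to $C^2([0,\pi])$, its second derivative does not
change sign, and
\[
0<-\eta'\le\cK_1,\qquad|\eta''|\le\cK_2,\qquad
\sin\eta(x)=|\eta'(x)|\sin x.
\]
\end{lem}

\begin{proof}
Put $D(x)\eqdef\sin^2\frac{x}{2}+\ka^2\cos^2\frac{x}{2}$.
This number lies between $1$ and $\ka^2$.
All the assertions follow from the formulas below,
which are obtained directly from~\eqref{eq:eta}:
\[
\eta'=-\frac{\ka}{D},\qquad
\sin\eta=\frac{\ka\sin x}{D},\qquad
\eta''=\frac{\ka(1-\ka^2)\sin x}{2D^2}
=\frac{1-\ka^2}{2\ka}\,|\eta'|\sin\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:newton}]
Let $J\eqdef\clos(I_{n,j})$, $N(y)\eqdef y-h(y)/h'(y)$,
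and $f(y)\eqdef d_{n,j}+\eta(y)/n$.
Since $h(y)=n(y-f(y))$ and $h'=n+|\eta'|$, we have
\[
N(y)=\frac{|\eta'(y)|\,y+n\,f(y)}{|\eta'(y)|+n}.
\]
This is a convex combination of $y$ and $f(y)$, and $f$ takes values in $J$.
So $N$ maps $J$ into itself.
Expanding $0=h(\tht)$ by Taylor's formula at a point $y$ of $J$,
we find $\xi\in J$ such that
\begin{equation}\label{eq:newton_error}
N(y)-\tht=-\frac{\eta''(\xi)}{2h'(y)}\,(y-\tht)^2.
\end{equation}
As $\eta''$ does not change sign, the points $y^{(1)},y^{(2)},\dots$ are all
$\ge\tht$ or all $\le\tht$. The steps $-h/h'$ taken from these points are then
all $\le0$ or all $\ge0$.
Hence $(y^{(m)})_{m\ge1}$ is monotone and bounded.
Its limit is a fixed point of $N$, i.e., the zero $\tht$ of $h$.
Finally, \eqref{eq:newton_error} gives
$|y^{(m+1)}-\tht|\le\frac{\cK_2}{2n}|y^{(m)}-\tht|^2$,
and~\eqref{eq:rate} follows by induction from $|y^{(0)}-\tht|\le\pi/n$.
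\end{proof}

\section{Asymptotic formula for the eigenvalues}\label{sec:asympt}

\begin{proof}[Proof of Theorem~\ref{thm:asympt}]
Put $d\eqdef d_{n,j}$, $\de\eqdef\tht-d$, and $\eps\eqdef\eta(d)/n$.
Both $\de$ and $\eps$ lie in $[0,\pi/n]$, and~\eqref{eq:main} says that
$\de-\eps=(\eta(d+\de)-\eta(d))/n$.
By Lemma~\ref{lem:eta} and Taylor's formula,
\[
|\de-\eps|\le\frac{\pi\cK_1}{n^2},\qquad
\Bigl|\de-\eps-\frac{\eta'(d)\eps}{n}\Bigr|
\le\frac{\cK_1|\de-\eps|}{n}+\frac{\cK_2\de^2}{2n}
\le\frac{\pi\cK_1^2+\frac12\pi^2\cK_2}{n^3}.
\]
Now expand $\la_{\al,n,j}=g(d+\de)$ at $d$. For some $\xi$,
\[
\la_{\al,n,j}-\Lambda_{\al,n}(d)
=g'(d)\Bigl(\de-\eps-\frac{\eta'(d)\eps}{n}\Bigr)
+\frac{g''(d)}{2}(\de+\eps)(\de-\eps)+\frac{g'''(\xi)}{6}\,\de^3.
\]
The derivatives of $g$ are bounded by $2$, so the absolute value of this
expression is at most
\[
\frac{1}{n^3}\Bigl(2\pi\cK_1^2+\pi^2\cK_2+2\pi^2\cK_1+\frac{\pi^3}{3}\Bigr)
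\le\frac{42\,\cK_1^2}{n^3}.
\]
In the last step we used $\cK_1\ge1$ and $\cK_2\le\cK_1^2/2$.
\end{proof}

\section{Eigenvectors and their norms}\label{sec:norms}

\begin{proof}[Proof of Theorem~\ref{thm:vec}]
The rows of $L_{\al,n}$ sum to zero, which settles the case $j=1$.
Let $j\ge2$, $x\eqdef\tht_{a,n,j}\in(0,\pi)$, $\la\eqdef g(x)$,
and $v\eqdef v_{\al,n,j}$.
Take $\phi$, $t_k$, $u_k$ from~\eqref{eq:u} for the real weight $a$,
and put $w_k\eqdef\sin t_k$.
We know that $L_{a,n}u=\la u$, and for every vector $y$
\begin{equation}\label{eq:complex}
L_{\al,n}y=L_{a,n}y+ib\,(y_n-y_1)(e_1+e_n).
\end{equation}
Summing the equalities
$2\sin x\cos2t_k=\sin(2kx-\phi)-\sin(2(k-1)x-\phi)$ over $1\le k\le n$,
and using $2nx\equiv2\phi\pmod{2\pi}$, we obtain
\begin{equation}\label{eq:uw}
\|u\|_2^2=\frac{n+\si}{2},\qquad\|w\|_2^2=\frac{n-\si}{2},\qquad
\text{where}\quad\si\eqdef\sum_{k=1}^n\cos2t_k=\frac{\sin\phi}{\sin x}.
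\end{equation}
We also regroup~\eqref{eq:v}:
\begin{equation}\label{eq:v2}
v_k=2\sin\frac{x}{2}\cos\Bigl(t_k+\frac{\phi}{2}\Bigr)
+\overline{\al}\,\bigl(\sin((k-1)x)+\sin((n-k)x)\bigr).
\end{equation}

\emph{Odd $j$.} Here $\phi=\si=0$ and $\sin((n-k)x)=-\sin(kx)$,
so $v=2(1-\overline{\al})\sin\frac{x}{2}\cdot u\ne0$.
Since $u_n=u_1$, formula~\eqref{eq:complex} gives $L_{\al,n}v=\la v$,
and~\eqref{eq:uw} gives~\eqref{eq:norm_odd}.

\emph{Even $j$.} Put $A\eqdef\sin\frac{x}{2}\cos\frac{\phi}{2}$ and
$B\eqdef\cos\frac{x-\phi}{2}=u_1$. Both numbers lie in $(0,1]$.
By~\eqref{eq:key},
\begin{equation}\label{eq:AB}
\sin\frac{x}{2}\sin\frac{\phi}{2}=aB,\qquad
\cos\frac{x}{2}\cos\frac{\phi}{2}=(1-a)B.
\end{equation}
So the first term of~\eqref{eq:v2} is $2Au_k-2aBw_k$.
The second one is $2\overline{\al}Bw_k$, because
$\sin((n-k)x)=\sin(kx-\phi)$. Therefore
\begin{equation}\label{eq:v3}
v=2Au-2ibBw,
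\end{equation}
and $v\ne0$ since $\Re(v_1)=2AB$.
We have $u_n=-u_1=-B$, $w_{n+1-k}=w_k$ by~\eqref{eq:reflection},
and $w_0-w_1=-2A$. Hence~\eqref{eq:boundary} and~\eqref{eq:complex} yield
\[
L_{\al,n}u-\la u=-2ibB\,(e_1+e_n),\qquad
L_{\al,n}w-\la w=-2A\,(e_1+e_n).
\]
These residuals cancel in~\eqref{eq:v3}, so $L_{\al,n}v=\la v$.
We have now found $n$ distinct eigenvalues of $L_{\al,n}$,
and they are those of $L_{a,n}$.

It remains to prove~\eqref{eq:norm_even}.
As $u$ and $w$ are real, \eqref{eq:uw} and~\eqref{eq:v3} give
\begin{equation}\label{eq:exact}
\|v\|_2^2=2n(A^2+b^2B^2)+2\si(A^2-b^2B^2),
\end{equation}
where $\si=|\eta'(x)|\le\cK_1$ by Lemma~\ref{lem:eta}.
From~\eqref{eq:AB} we get $\sin^2\frac{x}{2}=A^2+a^2B^2$ and
$\cos^2\frac{\phi}{2}=A^2+(1-a)^2B^2$. Thus~\eqref{eq:nu} becomes
\[
\frac{\nu_\al(x)}{2}
=(1-a)\sin^2\frac{x}{2}+a\cos^2\frac{\phi}{2}+(|\al|^2-a)B^2
=A^2+b^2B^2.
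\]
In particular, $0<\nu_\al(x)\le2(1+b^2)$, and~\eqref{eq:exact} implies
\begin{equation}\label{eq:relative}
\bigl|\,\|v\|_2^2-n\nu_\al(x)\bigr|\le\cK_1\nu_\al(x).
\end{equation}
Dividing by $\|v\|_2+\sqrt{n\nu_\al(x)}$, which is at least
$\sqrt{n\nu_\al(x)}$, we arrive at~\eqref{eq:norm_even}.
\end{proof}

\begin{remark}
In~\cite[Section 10]{GMS2022}, the left-hand side of~\eqref{eq:relative} is
bounded by a constant depending on $\al$.
Since $\nu_\al(0)=0$, such a bound alone does not allow one to take square
roots with an error $O_\al(n^{-1/2})$ uniformly in $j$.
The factor $\nu_\al(x)$ on the right-hand side of~\eqref{eq:relative}
justifies this step.
\end{remark}

\end{document}
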